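# Quadratic Discriminant Analysis with Unknown, Well-Conditioned Covariances: A Dimension-Free Formula for the Bayes Error at Most Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two normal classes in $\mathbb R^p$ have unknown means and unknown, possibly unequal covariance matrices, drawn from a known prior. We observe $n$ points from each class and classify a new one. We assume only that the covariance eigenvalues lie in $[1/\kappa,\kappa]$ and that the mean difference has a finite second moment. The parameters need not be sparse or consistently estimable.

We show that two linear equations in the posterior moments determine the Bayes error. It is within $\varepsilon$ of the average error of an explicit Gaussian problem with known parameters, for all sample sizes with at most $N(\kappa,\varepsilon)$ exceptions. The bound $N$ depends on neither the dimension nor the prior, and exceptions do occur. A quadratic rule built from the two equations is optimal in the same sense.

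When the covariance matrices are close in spectral norm, the formula becomes $E\,\Phi(-\sqrt{J_n}/2)$ for an explicit statistic $J_n$. We evaluate it on a part of the rare and weak model where no entry of either precision matrix can be recovered. We also show that plugging in posterior means of the covariance or precision matrices can be strictly suboptimal.

*MSC:* Primary 62H30; secondary 62C10.
*Keywords:* high-dimensional classification, quadratic discriminant analysis, Bayes error, phase transitions, rare and weak signals.

## 1. Introduction

Suppose we have $n$ observations from each of two classes $P_k=N(\mu_k,\Sigma_k)$ on $\mathbb R^p$, $k=0,1$. A new point $X$ comes from either class with probability $1/2$, and we want its label. Put
$$\Omega_k=\Sigma_k^{-1},\qquad d=\mu_1-\mu_0,\qquad \Delta=\Sigma_1-\Sigma_0 .$$
With known parameters the best rule is quadratic discriminant analysis (QDA). It thresholds the score
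$$\tfrac12(x-\mu_0)^\top A(x-\mu_0)+b^\top(x-\mu_0),\tag{1.1}$$
where $A=\Omega_0-\Omega_1$ and $b=\Omega_1d$ are the solutions of
$$\Sigma_1A\Sigma_0=\Delta,\qquad \Sigma_1b=d.\tag{1.2}$$
Direct sparse methods solve regularized sample versions of such equations [3, 12, 21]. They approach the ideal error when $A$ and $b$ can be estimated consistently.

Rare and weak signals cannot be estimated consistently, yet they may still allow classification. The phase diagram for mean differences was found in [5, 7, 11]. Wang, Wu and Yao [19] extended the model to $\Omega_0\ne\Omega_1$. They treated precision matrices that are known, or whose entries are strong and sparse enough to recover, and left the general case open. Two difficulties stand in the way.

- With unknown parameters the Bayes rule compares two posterior predictive densities [1, 8]. These are mixtures that can be far from every normal law, so it is unclear which quadratic score, if any, is optimal.
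- Unknown covariance matrices couple all the coordinates. The usual coordinatewise likelihood calculations for lower bounds no longer apply.

We resolve both difficulties for every prior with bounded spectra and a square-integrable mean difference.

- We give a formula for the Bayes error, accurate at all but a bounded number of sample sizes.
- We identify a rule that attains it. Its coefficients come from taking posterior expectations in (1.2), with one correction term.
- We show that one statistic locates the regions of possibility and impossibility, up to a shift in $n$ that may diverge arbitrarily slowly.

### 1.1. QDA with posterior moments

Let $\theta=(\mu_0,\mu_1,\Sigma_0,\Sigma_1)$ have prior $\pi$. Call $\pi$ **$\kappa$-regular** if
$$\kappa^{-1}I\preceq\Sigma_0,\Sigma_1\preceq\kappa I\quad\text{almost surely},\qquad E|d|^2<\infty .$$
No bound is placed on the size of $E|d|^2$.

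Let $\mathcal F_n$ be generated by the first $n$ observations from each class. Write $E_n,\mathrm{Var}_n,\mathrm{Cov}_n$ for moments given $\mathcal F_n$. The misclassification rate $MR$ is averaged over $\theta$, the training data and $X$. The **Bayes error** $R_n$ is the smallest $MR$ among all classifiers trained on $\mathcal F_n$. It is nonincreasing in $n$.

With $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, define $A_n\in\mathbb R^{p\times p}$ and $b_n\in\mathbb R^p$ by
$$E_n[\Sigma_1A_n\Sigma_0]+\mathrm{Cov}_n\big(\Delta,\langle A_n,\Delta\rangle\big)=E_n\Delta,\qquad \big(E_n\Sigma_1+\mathrm{Cov}_n(d)\big)b_n=E_nd.\tag{1.3}$$
Both linear systems are positive definite. The covariance terms protect against huge signals that have tiny posterior probability. The information available for classification will be measured by
$$J_n=\langle b_n,E_nd\rangle+\tfrac12\langle A_n,E_n\Delta\rangle .$$

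**Table 1. Algorithm QDApm$(n,m)$: QDA with posterior moments.**

| | |
|---|---|
| Input | The prior, $n+2m$ observations per class, and a new point $X$. |
| Output | A label $\hat Y$. |
| 1. Coefficients | Solve (1.3) using the first $n$ observations per class. |
| 2. Centering | Let $\hat\mu_0$ be the mean of the next $m$ observations of class 0. |
| 3. Scores | Let $\hat q(x)=\frac12(x-\hat\mu_0)^\top A_n(x-\hat\mu_0)+b_n^\top(x-\hat\mu_0)$ and $\hat l(x)=b_n^\top x$. |
| 4. Cutoff | Choose $Q\in\{\hat q,\hat l\}$ and $t$ to minimize the error of $1\{Q>t\}$ on the last $m$ observations per class. |
| 5. Prediction | Set $\hat Y=1\{Q(X)>t\}$. |

### 1.2. The Bayes error

For a random variable $W$, put
$$\mathcal E(W)=\tfrac12\,\mathsf E\min\{1,\,e^W/\mathsf Ee^W\},$$
with the value $0$ if $\mathsf Ee^W=\infty$. This is the ideal error between two known laws whose log-likelihood ratio, under the first law, is $W$ plus a constant. Hold $\theta$ and the data fixed, take independent $\xi\sim N(0,\Sigma_0)$ and $z\sim N(0,1)$, and let
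$$W_n=\tfrac12\xi^\top A_n\xi+b_n^\top\xi+\sqrt{v_n}\,z,\qquad v_n=\mathrm{Var}_n\langle b_n,d\rangle+\tfrac12\mathrm{Var}_n\langle A_n,\Delta\rangle .$$
Here $\mathsf E$ integrates over $(\xi,z)$ only. Averaging over $\theta$ and the data gives
$$\rho_n=E\,\mathcal E(W_n).$$
Apart from the safeguard $v_n$, this is the ideal QDA error when the true coefficients in (1.1) are replaced by $(A_n,b_n)$.

**Theorem 1.1** (Bayes error). *For every $\kappa\ge1$ and $\varepsilon>0$ there is $N=N(\kappa,\varepsilon)$ such that, in every dimension and for every $\kappa$-regular prior,*
$$|R_n-\rho_n|\le\varepsilon$$
*for all $n\ge0$ with at most $N$ exceptions.*

**Theorem 1.2** (Optimality). *For every $\kappa\ge1$ and $\varepsilon>0$ there is $m_0$ such that, for $m\ge m_0$, in every dimension and for every $\kappa$-regular prior,*
$$MR(\mathrm{QDApm}(n,m))\le R_{n+2m}+\varepsilon$$
*for all $n\ge0$ with at most $24m^2/\varepsilon$ exceptions.*

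**Theorem 1.3** (Closed form). *For every $\kappa\ge1$ and $\varepsilon>0$ there are $N$ and $c>0$ such that, in every dimension and for every $\kappa$-regular prior with $E\|\Delta\|\le c$,*
$$\big|R_n-E\,\Phi(-\sqrt{J_n}/2)\big|\le\varepsilon$$
*for all $n\ge0$ with at most $N$ exceptions. Here $\|\cdot\|$ is the spectral norm.*

Since $R_n$ is monotone, these results determine the whole learning curve up to $\varepsilon$ and a bounded shift in $n$. Theorem 1.3 allows an unbounded Frobenius norm of $\Delta$. It covers every $\kappa$-regular prior with a common unknown covariance matrix. It also covers the whole parameter range of the model in [19], once an event of vanishing probability is discarded.

Exact error limits are known for particular rules [2, 4, 20] and for the Bayes rule in particular models with known covariance [14]. Posterior means have been used as weights in linear rules [6, 10]. We know of no earlier published formula for a general prior on both covariance matrices.

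The proof borrows three ideas.

- Choosing a sample size at which more data change little is the device behind the pinning lemma [15].
- The average used in Lemma 3.3 is the classical unbiased estimator of a normal expectation [9].
- Its gain of derivatives is a Gaussian analogue of the smoothing of Radon transforms [17].

The closest inequality we know is that of [13]. It compares a law with a known normal law through a Stein kernel and carries a logarithmic Fisher information factor. We need to compare two mixtures with no such factor.

### 1.3. Content and notations

Section 2 gives consequences and examples. Section 3 proves the lower bound. Section 4 proves the upper bound and the general results, and Section 5 is a discussion. Two lemmas and the examples are proved in the appendices.

We write $|\cdot|$ for both the Euclidean and the Frobenius norm, $Pg=\int g\,dP$, and $\Phi$ for the standard normal distribution function. Constants $C$ never depend on the dimension.

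## 2. Phase transitions and exact errors

### 2.1. General models

**Theorem 2.1.** *Fix $\kappa$. Take any sequence of $\kappa$-regular priors and sample sizes $n$, and any integers $\ell\to\infty$. Limits of $J$ are in probability.*

1. *If $J_n\to\infty$, then $R_{n+\ell}\to0$. If $R_n\to0$, then $J_{n+\ell}\to\infty$.*
2. *If $J_{n+\ell}\to0$, then $R_n\to1/2$. If $R_{n+\ell}\to1/2$, then $J_n\to0$.*

**Corollary 2.2.** *Let $\Theta$ be any parameter set with covariance eigenvalues in $[1/\kappa,\kappa]$, and let $R_n(\Theta)$ be its minimax error. There are numbers $\varepsilon_\ell\to0$, depending only on $\kappa$, such that for all $n$ and $\ell\ge1$,*
$$R_{n+\ell}(\Theta)-\varepsilon_\ell\ \le\ \sup_\pi\frac1\ell\sum_{k=n}^{n+\ell-1}\rho_k(\pi)\ \le\ R_n(\Theta)+\varepsilon_\ell .$$
*The supremum is over finitely supported priors on $\Theta$.*

In applications the covariance terms in (1.3) can often be dropped. Let $J_n^\circ$ be the value of $J_n$ computed without them.

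**Corollary 2.3.** *Fix $\kappa$. Consider $\kappa$-regular priors with $E\|\Delta\|\to0$, and let $n\to\infty$. Suppose $J_k^\circ$ converges in $L^1$ to a constant $J$ whenever $k/n\to1$. Then $R_n\to\Phi(-\sqrt J/2)$.*

**Remark 1.** If both covariance matrices are uniformly close to $I$ in spectral norm, then
$$J_n^\circ=(1+o(1))\big(|E_nd|^2+\tfrac12|E_n\Delta|^2\big).$$
Under the conditions of Corollary 2.3, a sharp lower bound against all classifiers then requires only the posterior means of single entries.

**Remark 2.** Any given $n$ can be exceptional. Take $\Sigma_0=\Sigma_1=I$, $\mu_0=0$ and $\mu_1=he_i$, with $i$ uniform and $h^2=2\log p/(n+1/2)$. Let $p\to\infty$ with $n$ fixed.

Pool $X$ with the class 1 sample and threshold the largest standardized coordinate, as in [11]. The error tends to $0$. However, the largest posterior probability of a coordinate is $p^{-(1-t)^2+o_P(1)}$, where $t^2=n/(n+1/2)$. Hence $J_n\to0$ and $\rho_n\to1/2$.

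### 2.2. The rare and weak model

Consider the model of [19] with unit diagonals and $n=\lfloor p^\delta\rfloor$ observations per class, $0<\delta<1$.

- The means are $\mu_1=-\mu_0=\mu$. The coordinates of $\mu$ independently equal $\tau$ with probability $\epsilon_p$, and are $0$ otherwise.
- The precision matrices are $\Omega_k=I+V^{(k)}$, with $V^{(k)}$ symmetric and zero on the diagonal. Its upper entries independently equal $\eta$ or $-\eta$ with probability $\nu/2$ each, and are $0$ otherwise.

The three objects are independent and unknown. We condition each $V^{(k)}$ on $\|V^{(k)}\|\le1/2$.

**Theorem 2.4.** *Suppose $\epsilon_p,\nu\to0$, $n\tau^2\to0$, $n\eta^2\to0$ and $n\nu\to\infty$. If*
$$4p\epsilon_p^2\tau^2+np^2\nu^2\eta^4\to J<\infty,$$
*then $R_n\to\Phi(-\sqrt J/2)$.*

**Remark 3.** Write $\eta\asymp p^{-\alpha}$ and $\nu\asymp p^{-\beta}$. For $\alpha>\delta/2$ and $0<\beta<\delta$, the theorem gives the exact error on the surface $4\alpha+2\beta=2+\delta$. There $|\Omega_1-\Omega_0|^2\asymp p/\sqrt n$, so the ideal error tends to zero. The results of [19] for unknown precision matrices require $\alpha<\delta/2$.

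### 2.3. Plug-in rules

Equation (1.3) averages the product $\Sigma_1A\Sigma_0$. Averaging the factors separately is not enough.

Let $p$ be even and $h>0$. Take zero means and
$$\Sigma_0=\mathrm{diag}(I_{p/2},\,O\Xi O^\top),\qquad \Sigma_1=\Sigma_0+hp^{-1/2}I,$$
where $O$ is Haar distributed. The matrix $\Xi$ is deterministic and diagonal, with entries in a fixed compact subset of $(0,\infty)$. Their empirical law converges to a nondegenerate law with moments $s_r$ and mean $s_1=1$.

**Proposition 2.5.** *If $n\to\infty$ and $n=o(p)$, then $R_n\to\Phi(-\sqrt J/2)$ with $J=h^2(1+1/s_2)/4$. The scores $x^\top Ax$ with*
$$A=(E_n\Sigma_0)^{-1}-(E_n\Sigma_1)^{-1}\qquad\text{or}\qquad A=E_n\Omega_0-E_n\Omega_1$$
*have strictly larger limiting errors, even with the best cutoff.*

## 3. Proof of the lower bound

We first restrict attention to sample sizes at which more data change little. When $J_n$ is bounded there, the residuals of (1.2) cannot be predicted from further data. We use this to replace class 1 by a surrogate normal law whose score against class 0 has coefficients $(A_n,b_n)$.

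### 3.1. Preparations and notations

The two equations in (1.3) have the same form. Let $(y,K)$ denote either $(d,\Sigma_1)$, the *linear problem*, or $(\Delta,\ A\mapsto\Sigma_1A\Sigma_0)$, the *quadratic problem*. In both, $K$ is self-adjoint with spectrum in $[\kappa^{-2},\kappa^2]$. Set
$$\mathcal C_n=\mathrm{Cov}_n(y),\qquad \mathcal V_n=E_nK+\mathcal C_n,\qquad \Psi_n(a)=2\langle a,E_ny\rangle-\langle a,\mathcal V_na\rangle .$$
The maximizer $a_n=\mathcal V_n^{-1}E_ny$ is $b_n$ or $A_n$. The maximum is $j_n=\langle a_n,E_ny\rangle=\langle a_n,\mathcal V_na_n\rangle$, so $J_n=j_n^{\rm lin}+j_n^{\rm quad}/2$. We have
$$|a_n|^2\le\kappa^2j_n,\qquad \mathrm{Var}_n\langle a_n,y\rangle\le j_n,\qquad j_n-\Psi_n(a)=\langle a_n-a,\mathcal V_n(a_n-a)\rangle.\tag{3.1}$$

If $H$ is $\mathcal F_n$-measurable and $\ell\ge2$, then
$$E\langle H,\mathcal C_{n+\ell}H\rangle\le C\ell^{-1}E|H|^2.\tag{3.2}$$
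Indeed, estimate $y$ by the difference of the sample means, or sample covariances, of the $\ell$ new observations. The resulting estimate of $\langle H,y\rangle$ has mean squared error at most the right side. The posterior mean does at least as well.

Let $A_n^s$ be the symmetric part of $A_n$. Since $\Delta$ is symmetric, $\Psi_n(A_n)\ge\Psi_n(A_n^s)$ gives $\langle A_n,(E_nK)A_n\rangle\le\kappa^2|A_n^s|^2$. Also
$$\mathsf{Var}\,W_n=\tfrac12|\Sigma_0^{1/2}A_n^s\Sigma_0^{1/2}|^2+b_n^\top\Sigma_0b_n+v_n .$$
Hence, for every $\theta$,
$$\kappa^{-4}J_n\le\mathsf{Var}\,W_n\le\kappa^4J_n.\tag{3.3}$$

Put $u_n=j_n/(1+j_n)$. Call a $\kappa$-regular prior **$m$-stable** if
$$E(u^{\rm lin}_{4m}-u^{\rm lin}_0)^2+E(u^{\rm quad}_{4m}-u^{\rm quad}_0)^2+R_0-R_{4m}\le1/m .$$
The posterior $\pi_n$ is almost surely a $\kappa$-regular prior for the later observations.

**Lemma 3.1.** $\sum_{n\ge0}P(\pi_n\text{ is not }m\text{-stable})\le12m^2$.

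*Proof.* By the Sherman–Morrison formula,
$$u_n=\max_aE_n\big[2\langle a,y\rangle-\langle a,y\rangle^2-\langle a,Ka\rangle\big].$$
Thus $u_n$ is a submartingale with values in $[0,1]$, and
$$\sum_nE(u_{n+4m}-u_n)^2\le\sum_nE(u_{n+4m}^2-u_n^2)\le4m .$$
Also $\sum_n(R_n-R_{n+4m})\le2m$. Apply Markov's inequality. ∎

The next two lemmas are proved in Appendix A.

**Lemma 3.2.** *Consider a sequence of variables $W=\sum_i(\frac12\lambda_iz_i^2+\beta_iz_i)$, with independent standard normal $z_i$.*

1. *If $\mathsf{Var}\,W\to\infty$, then $\mathcal E(W)\to0$. Also $\mathcal E(W)\to1/2$ if and only if $\mathsf{Var}\,W\to0$.*
2. *Suppose $\mathsf{Var}\,W=O(1)$ and $\max_i\lambda_i\le1-\gamma$ for a fixed $\gamma\in(0,1)$. Then $e^W/\mathsf Ee^W$ is bounded in $L^{1+\gamma/2}$, and $\mathcal E(W)$ is bounded away from $0$.*
3. *If $\mathsf{Var}\,W=O(1)$ and $\max_i|\lambda_i|\to0$, then $\mathcal E(W)-\Phi(-\sqrt{\mathsf{Var}\,W}/2)\to0$.*

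**Lemma 3.3.** *Let $g:\mathbb R^p\to[0,1]$ be smooth with compact support. There are a vector statistic $w$ and a matrix statistic $H$, computed from $g$ and two samples of size 12, with the following property.*

*Suppose the samples come from $P'=N(\mu',\Sigma')$ and $P=N(\mu,\Sigma)$, with covariance eigenvalues in $[1/\kappa',\kappa']$. Then $T=\langle w,\mu-\mu'\rangle+\frac12\langle H,\Sigma-\Sigma'\rangle$ satisfies*
$$ET=Pg-P'g,\qquad E\big[T^2+|w|^2+|H|^2\big]\le C(\kappa').$$

The constant does not depend on $p$, on the derivatives of $g$, or on the distance between $P$ and $P'$.

From here through Section 4.2 we work along a **stable sequence**. This is a sequence of $m$-stable priors, in arbitrary dimensions, with $m\to\infty$ and $\kappa$ fixed. The quantities $a_0,j_0,J_0$ are then nonrandom.

### 3.2. The residuals cannot be predicted

**Lemma 3.4.** *In either problem, suppose $j_0=O(1)$ and write $a=a_0$.*

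1. *$\mathrm{Var}\langle a,y\rangle\to0$, and $\langle a,Ka\rangle-j_0\to0$ in probability.*
2. *There are events $\mathcal G\in\mathcal F_{4m}$ with $P(\mathcal G)\to1$ such that, uniformly over $\mathcal F_{3m}$-measurable $H$ with $E|H|^2\le1$,*
$$E\big[1_{\mathcal G}\,|E_{4m}\langle H,y-Ka\rangle|\big]\to0,\qquad E\big[1_{\mathcal G}\langle H,y-Ka\rangle^2\big]=O(1).\tag{3.4}$$

*Proof.* Stability gives $j_{4m}-j_0\to0$ in probability. Put $\Psi=\Psi_{4m}(a)$. Then $\Psi\le j_{4m}$ and $\Psi\le2E_{4m}\langle a,y\rangle$. The last variable is bounded in $L^2$ by (3.1), so $E(\Psi-j_0)_+\to0$. On the other hand, (3.2) gives
$$E\Psi=j_0+\mathrm{Var}\langle a,y\rangle-E\langle a,\mathcal C_{4m}a\rangle=j_0+\mathrm{Var}\langle a,y\rangle-o(1).$$
Therefore $\mathrm{Var}\langle a,y\rangle\to0$ and $\Psi-j_0\to0$ in $L^1$. By the definition of $\Psi$, also $E_{4m}\langle a,Ka\rangle-j_0\to0$ in $L^1$.

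A difference of two observations from class $k$, divided by $\sqrt2$, is a vector $\xi_k\sim N(0,\Sigma_k)$. Given $\theta$, the quantity $\langle a,Ka\rangle$ is the mean of $(a^\top\xi_1)^2$ in the linear problem and of $(\xi_1^\top a\,\xi_0)^2$ in the quadratic one. These variables have bounded variance, and $\mathcal F_{4m}$ supplies $2m$ independent copies. Thus $E\,\mathrm{Var}_{4m}\langle a,Ka\rangle\to0$, which proves part 1.

For part 2, write $E_{4m}(y-Ka)=\mathcal V_{4m}(a_{4m}-a)+\mathcal C_{4m}a$. By (3.1) and the Cauchy–Schwarz inequality,
$$|E_{4m}\langle H,y-Ka\rangle|\le e\,\langle H,\mathcal V_{4m}H\rangle^{1/2},\qquad e=(j_{4m}-\Psi)^{1/2}+\langle a,\mathcal C_{4m}a\rangle^{1/2}.$$
In the same way, $E_{4m}\langle H,y\rangle^2\le(1+j_{4m})\langle H,\mathcal V_{4m}H\rangle$.

We have $e\to0$ in probability, and $E\langle H,\mathcal V_{4m}H\rangle\le C$ by (3.2). Take $\mathcal G=\{e\le c_m,\ j_{4m}\le j_0+1\}$, with $c_m\to0$ slowly enough. Since $|Ka|=O(1)$, both claims follow. ∎

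### 3.3. The surrogate class

Assume $J_0=O(1)$. Write $A=A_0$, $b=b_0$ and
$$D=\Delta-\Sigma_1A\Sigma_0,\qquad r=d-\Sigma_1b .$$
Then $|A|$, $|b|$ and $\|D\|$ are bounded, although $|D|$ need not be. Let $\mathcal G$ be the intersection of the two events from Lemma 3.4.

If $H$ is $\mathcal F_{3m}$-measurable, has rank at most one and satisfies $E|H|^2=O(1)$, then
$$E\langle H,D\rangle\to0.\tag{3.5}$$
To see this, use (3.4) on $\mathcal G$. On $\mathcal G^c$, use $|\langle H,D\rangle|\le|H|\,\|D\|$ and the Cauchy–Schwarz inequality. We will also use that, for fixed matrices $M,M'$ and $\xi\sim N(0,\Sigma_0)$,
$$E[M\xi\xi^\top M']=M\Sigma_0M',\qquad E|M\xi\xi^\top M'|^2\le3\kappa^2|M|^2|M'|^2.\tag{3.6}$$

**Step 1: $A$ is nearly symmetric.** Let $A^a=(A-A^\top)/2$. The matrix
$$(I-\Sigma_0A^\top)D=(I-\Sigma_0A^\top)\Sigma_1(I-A\Sigma_0)-\Sigma_0+\Sigma_0A^\top\Sigma_0$$
has antisymmetric part $-\Sigma_0A^a\Sigma_0$. Pairing it with $A^a$ gives
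$$\kappa^{-2}|A^a|^2\le-E\langle A^a,D\rangle+E\langle A\Sigma_0A^a,D\rangle .$$
The first term is zero, because $ED$ is symmetric by (1.3). The second tends to zero by (3.5) and (3.6).

From now on we replace $A$ by its symmetric part. The scores do not change. The residual $D$ changes by $o(1)$ in Frobenius norm, so (3.4) and (3.5) remain valid.

**Step 2: functions of $\Sigma_0A$.** Let $\tilde A=\Sigma_0^{1/2}A\Sigma_0^{1/2}$, with eigenvalues $\lambda_i$ and unit eigenvectors $f_i$. For a continuous $\psi$, put $\psi(\Sigma_0A)=\Sigma_0^{1/2}\psi(\tilde A)\Sigma_0^{-1/2}$. We claim that
$$E\big\langle H\,\Sigma_0A\,\psi(\Sigma_0A),\,D\big\rangle\to0\tag{3.7}$$
for fixed $\psi$ and $\mathcal F_{2m+12}$-measurable $H$ with $E|H|^2=O(1)$.

For $\psi(\lambda)=\lambda^{k-1}$, form $\xi_1,\dots,\xi_k$ from the next $2k$ observations of class 0. Apply (3.5) to
$$H\xi_1\xi_1^\top A\cdots\xi_k\xi_k^\top A .$$
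By (3.6), this rank-one matrix has bounded second moment and conditional mean $H(\Sigma_0A)^k$. So (3.7) holds for polynomials.

In general, the inner product in (3.7) is at most $C|H|\sup|\psi|$, with the supremum over a fixed interval containing all the $\lambda_i$. The Weierstrass theorem completes the claim.

**Step 3: the spectrum of $\tilde A$.** Put $\sigma_i=f_i^\top\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}f_i\in[\kappa^{-2},\kappa^2]$. With $H=A$, (3.7) reads
$$E\sum_i\lambda_i^2\psi(\lambda_i)\big\{\sigma_i(1-\lambda_i)-1\big\}\to0.\tag{3.8}$$
Let $\gamma=1/(4\kappa^2)$. The braces are at most $-1/2$ when $\lambda_i\ge1-2\gamma$. Choose $\psi\ge0$ equal to $0$ below $1-2\gamma$ and to $1$ above $1-\gamma$. It follows that
$$\mathcal T=\{\theta:\max_i\lambda_i\le1-\gamma\}\quad\text{satisfies}\quad P(\mathcal T)\to1 .$$

Let $q$ be the score (1.1) with the present $A$ and $b$. Set $\Lambda=e^q/P_0e^q$ on $\mathcal T$, and $\Lambda=0$ otherwise. On $\mathcal T$, the **surrogate class** $\tilde P=\Lambda P_0$ is normal, with
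$$\tilde\Sigma=(\Omega_0-A)^{-1},\qquad \tilde\mu=\mu_0+\tilde\Sigma b .$$
The eigenvalues of $\tilde\Sigma$ are bounded above and away from zero. Direct calculation gives
$$\Sigma_1-\tilde\Sigma=D(I-A\Sigma_0)^{-1},\qquad \mu_1-\tilde\mu=r+(\Sigma_1-\tilde\Sigma)b.\tag{3.9}$$

By Lemma 3.2, $P_0\Lambda^{1+\gamma/2}\le C$. By Lemma 3.4, $v_0\to0$. The term $\sqrt{v_0}\,z$ in $W_0$ represents an independent normal shift of size $\sqrt{v_0}$, so it changes $\mathcal E$ by at most $\sqrt{v_0}$. Thus
$$\rho_0=\tfrac12E\,P_0\min(1,\Lambda)+o(1).\tag{3.10}$$

**Step 4: $\Lambda$ can be estimated.** Let $X_i^0$ be the class 0 observations, and take $\hat q$ from QDApm$(0,m)$. Define
$$\hat\Lambda(x)=e^{\hat q(x)}\Big/\frac1m\sum_{i=m+1}^{2m}e^{\hat q(X_i^0)} .$$
With $\zeta=A(\hat\mu_0-\mu_0)$, we have $\hat q(x)=q(x)-\zeta^\top(x-\mu_0)+\text{const}$ and $E|\zeta|^2=O(1/m)$.

On $\mathcal T\cap\{|\zeta|\le m^{-1/4}\}$, consider the variables $\Lambda(X_i^0)e^{-\zeta^\top(X_i^0-\mu_0)}$ for $i>m$. They are conditionally independent, with mean $1+o(1)$. By Hölder's inequality their moments of order $1+\gamma/4$ are bounded. Their average therefore tends to $1$ in probability. Hence, for a fresh $X\sim P_0$,
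$$\hat\Lambda(X)-\Lambda(X)\to0\quad\text{in probability}.\tag{3.11}$$

### 3.4. Class 1 cannot be told from its surrogate

**Proposition 3.5.** *Along a stable sequence with $J_0=O(1)$,*
$$E\big[P_1g-P_0(\Lambda g)\big]\to0$$
*uniformly over measurable $g:\mathbb R^p\to[0,1]$ that may depend on $\mathcal F_{2m}$.*

*Proof.* Fix any sequence of such $g$. Both terms are integrals against finite measures on a Euclidean space. We may therefore assume that $g$ is smooth and compactly supported, jointly in $x$ and the data.

Compute $w$ and $H$ of Lemma 3.3 from observations $2m+1,\dots,2m+12$ of the two classes. Put
$$\omega=\prod_{i=1}^{12}\Lambda(X^0_{2m+i}),\qquad \hat\omega=\prod_{i=1}^{12}\hat\Lambda(X^0_{2m+i}).$$
On $\mathcal T$, weighting by $\omega$ turns the class 0 block into a sample from $\tilde P$. The weights are uniformly integrable, and $\hat\omega-\omega\to0$ in probability by (3.11).

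Let $H'=\frac12H+wb^\top$ and $\psi(\lambda)=1/\max(1-\lambda,\gamma)$. Define
$$T=\langle w,r\rangle+\langle H',D\rangle+\big\langle H'\Sigma_0A\,\psi(\Sigma_0A),D\big\rangle .$$
By (3.9), on $\mathcal T$ this is the variable $T$ of Lemma 3.3 for $P'=\tilde P$ and $P=P_1$. Consequently
$$E[P_1g-P_0(\Lambda g)]=E[\omega T]+o(1),\qquad E\big[\omega(T^2+|w|^2+|H|^2)\big]\le C.\tag{3.12}$$

Fix $B>1$ and let $\mathcal B=\{\max(\hat\omega,|w|,|H|)\le B\}\in\mathcal F_{2m+12}$. Apply (3.4) to the first two terms of $T$, and (3.7) to the third, which is bounded on $\mathcal B$. This gives
$$E[1_{\mathcal G\cap\mathcal B}\,\hat\omega T]\to0,\qquad E[1_{\mathcal G\cap\mathcal B}\,T^2]\le C_B .$$
Let $\mathcal H=\{|\hat\omega-\omega|\le c_m'\}$, where $c'_m\to0$ so slowly that $P(\mathcal H)\to1$. The last display and the Cauchy–Schwarz inequality yield
$$E[1_{\mathcal G\cap\mathcal B\cap\mathcal H}\,\omega T]\to0 .$$

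By (3.12), the remaining part of $E[\omega T]$ is at most $C\{E[\omega1_{(\mathcal G\cap\mathcal B\cap\mathcal H)^c}]\}^{1/2}$ in absolute value. Moreover,
$$E[\omega1_{(\mathcal G\cap\mathcal B\cap\mathcal H)^c}]\le E[\omega1_{\mathcal G^c\cup\mathcal H^c}]+E[\omega1\{\omega>B-1\}]+C/B^2 .$$
Let $m\to\infty$ and then $B\to\infty$. Uniform integrability finishes the proof. ∎

Now let $g$ be any classifier trained on $\mathcal F_{2m}$. By Proposition 3.5 and (3.10),
$$MR(g)=\tfrac12E\,P_0\big[g+\Lambda(1-g)\big]+o(1)\ge\rho_0-o(1).\tag{3.13}$$
If instead $J_0\to\infty$, then $\rho_0\to0$ by (3.3) and Lemma 3.2. Passing to subsequences, we obtain along every stable sequence
$$R_{2m}\ge\rho_0-o(1).\tag{3.14}$$

## 4. Proof of the upper bound

### 4.1. Performance of QDApm

We show that, along every stable sequence,
$$MR(\mathrm{QDApm}(0,m))\le\rho_0+o(1).\tag{4.1}$$
Condition on $\theta$ and $\hat\mu_0$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality. In expectation, Step 4 of the algorithm loses at most $C/\sqrt m$ against the best score and cutoff for the true $\theta$. It is enough to exhibit a good score and cutoff. By passing to subsequences we may consider three cases.

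**Case 1: $J_0=O(1)$.** The rule $g=1\{\hat\Lambda>1\}$ thresholds $\hat q$. We have
$$g+\Lambda(1-g)-\min(1,\Lambda)\le\min\{|\Lambda-1|,|\Lambda-\hat\Lambda|\}.$$
The right side tends to zero in mean, by (3.11) and uniform integrability. The equality in (3.13), together with (3.10), gives $MR(g)=\rho_0+o(1)$.

**Case 2: $j_0^{\rm lin}\to\infty$.** By (3.1), the class means of $\hat l$ differ by $j_0^{\rm lin}+O_P((j_0^{\rm lin})^{1/2})$. Its variances within the classes are $O(j_0^{\rm lin})$. By Chebyshev's inequality, the midpoint cutoff has error tending to zero.

**Case 3: $j_0^{\rm lin}=O(1)$ and $j_0^{\rm quad}\to\infty$.** Put $M=A_0^s/(j_0^{\rm quad})^{1/2}$. By (3.1), $|M|\le\kappa$ and $\langle M,\Delta\rangle\to\infty$ in probability.

Apply the second bound in (3.4) to the linear problem, after truncating the test vector. It shows that $\langle w,d\rangle=O_P(1)$ whenever $w$ is $\mathcal F_{3m}$-measurable and $|w|=O_P(1)$. We use this twice.

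- Take $w=M(X_1^0-X_2^0)$. Given $\theta$, $\langle w,d\rangle$ is centered normal with variance at least $2|Md|^2/\kappa$. Hence $|Md|=O_P(1)$.
- Take $w=M(X_1^1-X_1^0)$, where $X_1^1$ is from class 1. Now $|w|=O_P(1)$ and $\langle w,d\rangle=d^\top Md+O_P(1)$. Hence $d^\top Md=O_P(1)$.

With $b'=b_0/(j_0^{\rm quad})^{1/2}$, the class means of $\hat q/(j_0^{\rm quad})^{1/2}$ differ by
$$\tfrac12\langle M,\Delta\rangle+\tfrac12d^\top Md-(\hat\mu_0-\mu_0)^\top Md+\langle b',d\rangle .$$
This tends to infinity in probability. The variance in class $k$ is at most
$$C\big(|M|^2+|M(\mu_k-\hat\mu_0)+b'|^2\big)=O_P(1).$$
Chebyshev's inequality again gives vanishing error. This proves (4.1).

### 4.2. Conclusions along stable sequences

**Proposition 4.1.** *Along every stable sequence:*

1. *$R_0-\rho_0\to0$ and $MR(\mathrm{QDApm}(0,m))-R_{2m}\to0$.*
2. *If $E\|\Delta\|\to0$, then $R_0-\Phi(-\sqrt{J_0}/2)\to0$.*
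3. *$R_0\to0$ if and only if $J_0\to\infty$, and $R_0\to1/2$ if and only if $J_0\to0$.*

*Proof.* Part 1 follows from (3.14), (4.1), $R_{2m}\le MR(\mathrm{QDApm}(0,m))$ and $0\le R_0-R_{2m}\le1/m$.

Part 3 follows from part 1, (3.3) and Lemma 3.2. When $J_0$ is bounded along a subsequence, we also use $P(\mathcal T)\to1$.

For part 2 we may assume $J_0=O(1)$. Since $\max_i|\sigma_i-1|\le\kappa\|\Delta\|$, taking $\psi(\lambda)=\lambda$ in (3.8) gives $E\sum_i\lambda_i^4\to0$. Lemma 3.4(1), $|A^a|\to0$ and $E\|\Delta\|\to0$ give $\mathsf{Var}\,W_0-J_0\to0$ in probability. Apply Lemma 3.2(3). ∎

### 4.3. Proof of Theorems 1.1–1.3

Fix $\varepsilon$. There is $m_0$ such that every $m$-stable prior with $m\ge m_0$ satisfies
$$|R_0-\rho_0|\le\varepsilon/2,\qquad MR(\mathrm{QDApm}(0,m))-R_{2m}\le\varepsilon/2 .$$
Otherwise the counterexamples would form a stable sequence violating Proposition 4.1.

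Apply these bounds to the posterior $\pi_n$ and average over $\mathcal F_n$. The two differences in Theorems 1.1 and 1.2 are then at most
$$\varepsilon/2+P(\pi_n\text{ is not }m\text{-stable}).$$
By Lemma 3.1, the last probability exceeds $\varepsilon/2$ for at most $24m^2/\varepsilon$ values of $n$. This proves Theorem 1.2, and Theorem 1.1 with $m=m_0$.

In the same way, there is $m$ such that every $m$-stable prior with $E\|\Delta\|\le1/m$ satisfies $|R_0-\Phi(-\sqrt{J_0}/2)|\le\varepsilon/4$. Take $c=\varepsilon/(4m)$. Then $P(E_n\|\Delta\|>1/m)\le\varepsilon/4$ for every $n$, and Theorem 1.3 follows. ∎

### 4.4. Proof of the results in Section 2.1

*Theorem 2.1.* Put $m=\lfloor\ell^{1/3}\rfloor$. By Lemma 3.1, there is $k\in[n,n+\ell]$ such that $\pi_k$ is $m$-stable with probability tending to one.

Proposition 4.1(3) applies to every sequence of stable realizations of $\pi_k$. Hence $R_k\to0$ exactly when $J_k\to\infty$ in probability. Likewise $R_k\to1/2$ exactly when $J_k\to0$ in probability.

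These two conditions on $J_k$ say that $E\max(u_k^{\rm lin},u_k^{\rm quad})$ tends to $1$ or to $0$. This expectation is nondecreasing in $k$, while $R_k$ is nonincreasing. All four implications follow. ∎

*Corollary 2.2.* Randomized classifiers form a convex, weak-star compact subset of $L^\infty$. For each $\theta$ the risk is affine and continuous on this set. The minimax theorem gives $R_n(\Theta)=\sup_\pi R_n(\pi)$ over finitely supported priors. Average Theorem 1.1 over $n\le k<n+\ell$ and use monotonicity. The bound holds with $\varepsilon_\ell=\inf_\varepsilon\{\varepsilon+N(\kappa,\varepsilon)/\ell\}$. ∎

*Corollary 2.3.* Let $\ell=\lfloor\sqrt n\rfloor$. In either problem, let $a_k^\circ$ and $j_k^\circ$ be the maximizer and the maximum without the covariance term. Then $j_k\le j_k^\circ$, and (3.2) gives
$$Ej_k\ge E\Psi_k(a^\circ_{k-\ell})\ge(1-C/\ell)\,Ej^\circ_{k-\ell}.$$
Thus $J_k\to J$ in $L^1$ whenever $k/n\to1$. Theorem 1.3 supplies $k_-\in[n-\ell,n]$ and $k_+\in[n,n+\ell]$ with $R_{k_\pm}\to\Phi(-\sqrt J/2)$. Finally, $R_{k_+}\le R_n\le R_{k_-}$. ∎

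## 5. Discussion

For two normal classes with bounded spectra, the Bayes error at most sample sizes is governed by the solution of (1.3). Finding the limits of classification in a new model then becomes a question about posterior moments. Proposition 2.5 shows that the product $\Sigma_1A\Sigma_0$ in that equation matters.

Three limitations remain. First, the bound $N(\kappa,\varepsilon)$ comes from an argument by contradiction, and we give no rate. Second, QDApm uses the prior, and its posterior moments may be hard to compute, so we claim neither adaptivity nor polynomial running time. Third, Theorem 2.4 evaluates $J_n$ on only part of the rare and weak model, although the formula applies to all of it.

## Appendix A. Proof of lemmas

### A.1. Proof of Lemma 3.2

If some $\lambda_i\ge1$, then $\mathcal E(W)=0$ and $\mathsf{Var}\,W\ge1/2$. Otherwise, for $0\le t$ with $t\max_i\lambda_i<1$,
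$$\log\mathsf Ee^{t(W-\mathsf EW)}=\sum_i\Big[-\frac12\log(1-t\lambda_i)-\frac{t\lambda_i}2+\frac{t^2\beta_i^2}{2(1-t\lambda_i)}\Big].\tag{A.1}$$
The Hellinger affinity $\mathcal A=\mathsf Ee^{W/2}/(\mathsf Ee^W)^{1/2}$ therefore satisfies
$$-\log\mathcal A=\frac14\sum_i\Big[\log\Big(1+\frac{\lambda_i^2}{4(1-\lambda_i)}\Big)+\frac{\beta_i^2}{(1-\lambda_i)(2-\lambda_i)}\Big].$$
We have $\mathcal A^2/4\le\mathcal E(W)\le\mathcal A/2$, and $\mathcal E(W)\to1/2$ exactly when $\mathcal A\to1$.

If the last sum is bounded, the $\lambda_i$ stay in a compact subset of $(-\infty,1)$. On such a set the sum is comparable with $\mathsf{Var}\,W=\sum_i(\lambda_i^2/2+\beta_i^2)$. This proves part 1 and the last claim of part 2.

The moment bound in part 2 follows from (A.1) at $t=1+\gamma/2$ and $\mathsf Ee^W\ge e^{\mathsf EW}$.

In part 3, (A.1) holds for every fixed real $t$ eventually, and equals $t^2\mathsf{Var}\,W/2+o(1)$. So $W-\mathsf EW$ is asymptotically normal, and its exponential moments converge. For normal $W$ we have $\mathcal E(W)=\Phi(-\sqrt{\mathsf{Var}\,W}/2)$. ∎

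### A.2. Proof of Lemma 3.3

**Averaging.** Let $\varsigma$ be the uniform law on the sphere $\{a\in\mathbb R^6:\sum_ja_j=\sum_ja_j^2=1\}$. Define
$$G(x_1,\dots,x_6)=\int g\Big(\sum_ja_jx_j\Big)\,d\varsigma(a).$$
Suppose the $x_j$ are independent with a common normal law $Q$. Then every $\sum_ja_jx_j$ has law $Q$, so $EG=Qg$.

In standardized coordinates for $Q$, let $g_k$ and $G_k$ be the Hermite components of degree $k$. Two such combinations, with coefficients $a$ and $a'$, have cross-covariance $\langle a,a'\rangle I$. Mehler's formula gives
$$EG_k^2=Qg_k^2\iint\langle a,a'\rangle^k\,d\varsigma(a)\,d\varsigma(a').$$
Here $\langle a,a'\rangle=\frac16+\frac56U$, where $U$ has density $\frac34(1-u^2)$ on $[-1,1]$. For $k\ge1$ the double integral is therefore at most
$$3\int_0^\infty te^{-5kt/6}\,dt\le5/k^2 .$$
In these coordinates, $E|\nabla G|^2+E|\nabla^2G|^2=\sum_kk^2EG_k^2\le5$. If $Q$ has covariance eigenvalues at least $1/\kappa'$, then in the original coordinates
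$$E|\nabla G|^2+E|\nabla^2G|^2\le5\kappa'^2.\tag{A.2}$$

**Interpolation.** Write the two samples as $X_j,X_j'\sim P'$ and $Y_j,Y_j'\sim P$, for $j\le6$. For $0\le s\le1$, let $Z_s$ have components
$$Z_{s,j}=\tfrac{1-s}2(X_j+X_j')+\tfrac{\sqrt{1-s^2}}2(X_j-X_j')+\tfrac s2(Y_j+Y_j')+\tfrac{\sqrt{2s-s^2}}2(Y_j-Y_j').$$
These are independent normal vectors with mean $(1-s)\mu'+s\mu$ and covariance $\Sigma_s=(1-s)\Sigma'+s\Sigma$. Let $\nabla_j$ act on the $j$th argument of $G$, and set
$$w=\int_0^1\sum_j\nabla_jG(Z_s)\,ds,\qquad H=\int_0^1\sum_j\nabla_j^2G(Z_s)\,ds .$$
These statistics do not involve the parameters. Their second moments are bounded by (A.2).

**The variable $T$.** Write $Z_s=EZ_s+B_s\zeta$, where $\zeta$ is the standard normal vector of all the standardized observations. Then
$$B_sB_s^\top=I_6\otimes\Sigma_s,\qquad \|B_s\|\le C,\qquad \|\dot B_s\|\le C/\sqrt{s(1-s)} .$$
The vector field $F_s(\zeta)=\dot B_s^\top\nabla G(Z_s)$ has Jacobian $\dot B_s^\top\nabla^2G(Z_s)B_s$. Its divergence is $\frac12\sum_j\langle\nabla_j^2G(Z_s),\Sigma-\Sigma'\rangle$. The chain rule gives
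$$G(Z_1)-G(Z_0)=T+\int_0^1\big(\langle F_s,\zeta\rangle-\operatorname{div}F_s\big)\,ds.\tag{A.3}$$

For a smooth bounded field $F$ with bounded derivatives, Gaussian integration by parts shows that $\langle F,\zeta\rangle-\operatorname{div}F$ has mean zero and second moment at most $E|F|^2+E|\nabla F|^2$ [16, Proposition 1.3.1]. By (A.2), the integrand in (A.3) has $L^2$ norm at most $C/\sqrt{s(1-s)}$, which is integrable in $s$. Since $0\le G\le1$, we obtain $ET=Pg-P'g$ and $ET^2\le C$. ∎

## Appendix B. Proof of the two examples

### B.1. Proof of Theorem 2.4

The prior is 2-regular. The hypotheses are unchanged if $n$ is replaced by any $k\sim n$. By Corollary 2.3, it suffices to show $E\|\Delta\|\to0$ and $J_n^\circ\to J$ in $L^1$. Put $x=np^2\nu^2\eta^4$, which is bounded.

We have $p\nu\eta^2=O(n^{-1/2})$. The matrix Bernstein inequality [18] gives, before conditioning,
$$P(\|V^{(k)}\|>t)\le2p\exp\Big(-\frac{t^2/2}{p\nu\eta^2+\eta t/3}\Big).$$
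At $t=n^{-1/8}$ this is smaller than every power of $1/p$. All functions of the parameters below are polynomially bounded. So this event and the conditioning contribute negligibly; on it, inverse matrices may be replaced by $I$.

In particular, $E\|\Delta\|\to0$, and $\|E_nK-I\|\to0$ in probability in both problems. It remains to prove the $L^1$ limits
$$|E_nd|^2-4p\epsilon_p^2\tau^2\to0,\qquad |E_n\Delta|^2-2x\to0 .$$
We repeatedly use that revealing more information increases the second moment of a posterior mean.

**The mean.** Reveal all parameters except the $j$th coordinate of $\mu$. Let $L$ be the likelihood ratio of the value $\tau$ against $0$, and let $E^0$ denote expectation under the value $0$. Then $E^0(L-1)^2=e^{2n\tau^2}-1$.

By Bayes' formula, the posterior mean of this coordinate has variance at most $\epsilon_p^2\tau^2E^0(L-1)^2$. Summing over $j$ gives $E|E_nd-2\epsilon_p\tau\mathbf 1|^2\to0$.

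**An upper bound for the covariance.** Reveal $\mu$. The two centered samples are then independent and identically distributed. Hence
$$E|E_n\Delta|^2\le2\sum_{i,j}\mathrm{Var}\big(E[\Sigma_{ij}\mid\mathcal F_n,\mu]\big),$$
where $\Sigma=(I+V)^{-1}$ refers to one class. Let $v$ be row $i$ of $V$ without its diagonal entry. Let $\Gamma$ be the inverse of $I+V$ with row and column $i$ removed. The Schur complement formula gives
$$\Sigma_{ii}=(1-v^\top\Gamma v)^{-1},\qquad (\Sigma_{ij})_{j\ne i}=-\Sigma_{ii}\Gamma v .$$

Given $\Gamma$, the form $v^\top\Gamma v$ has mean $\nu\eta^2\,\mathrm{tr}\,\Gamma$ and variance $O(p\nu\eta^4)$. Resampling one entry of $V$ changes $\mathrm{tr}\,\Gamma$ with probability at most $2\nu$, and then by $O(\eta)$. The Efron–Stein inequality gives $\mathrm{Var}(\mathrm{tr}\,\Gamma)=O(p^2\nu\eta^2)=O(p)$. The diagonal entries therefore contribute $O(p^2\nu\eta^4)=O(1/(n\nu))\to0$.

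For the other entries of row $i$, first reveal $\Gamma$ and use $\|\Gamma\|=1+o(1)$. Then, in coordinate $j$, reveal everything except $V_{ij}$. The row contributes at most
$$(1+o(1))\sum_{j\ne i}E\big(E[\Sigma_{ii}V_{ij}\mid\mathcal F_n,\mu,V_{-ij}]\big)^2 .$$

Let $\Sigma^t$ be the covariance matrix when $V_{ij}=t$, and let $L_t$ be the likelihood ratio against $t=0$. Bayes' formula bounds the $j$th term, conditionally on $V_{-ij}$ and $\mu$, by
$$\frac{\nu^2\eta^2}{4(1-\nu)}\,E^0\big(\Sigma^{\eta}_{ii}L_\eta-\Sigma^{-\eta}_{ii}L_{-\eta}\big)^2 .$$
This is an exponential family in $t$. Its log-partition function has second derivative
$$n\{\Sigma^t_{ii}\Sigma^t_{jj}+(\Sigma^t_{ij})^2\}=n(1+o(1)).$$
So $E^0L_tL_{t'}=1+(1+o(1))ntt'$ for $t,t'=\pm\eta$. Also $\Sigma_{ii}^{\pm\eta}=1+o(1)$, and the two values differ by $O(\eta)$. Each term is thus at most $(1+o(1))n\nu^2\eta^4$. Summing,
$$E|E_n\Delta|^2\le2x+o(1).\tag{B.1}$$

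**A matching estimator.** Let $S_k$ be the unbiased sample covariance matrices, and put $\hat\Delta=n\nu\eta^2(S_1-S_0)$. Since $\Delta=\Sigma_1(V^{(0)}-V^{(1)})\Sigma_0$, we have $E|\Delta|^2=(2+o(1))p^2\nu\eta^2$. Wishart moments give $E|S_1-S_0|^2=(2+o(1))p^2/n$. Thus
$$E\langle\hat\Delta,\Delta\rangle=2x+o(1),\qquad E|\hat\Delta|^2=2x+o(1).$$
Together with (B.1), this gives $E|E_n\Delta-\hat\Delta|^2\to0$.

Finally, $S_k$ has rank below $n$, so $|S_k|^2\ge(\mathrm{tr}\,S_k)^2/n=(1+o_P(1))p^2/n$. Also $0\le\mathrm{tr}(S_0S_1)=O_P(p)$, which is of smaller order. Hence $|\hat\Delta|^2\ge2x-o_P(1)$. Its mean is $2x+o(1)$, so $|\hat\Delta|^2-2x\to0$ in $L^1$. ∎

### B.2. Proof of Proposition 2.5

The posterior of $O$ is invariant under left multiplication by orthogonal maps that fix the second blocks of the $2n$ observations. For each fixed $r$, the matrix $E_n[O\Xi^rO^\top]$ is therefore a multiple of $I$ plus a matrix of bounded norm and rank at most $2n$. Its trace is known, so
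$$\big|E_n[O\Xi^rO^\top]-s_rI\big|=o(\sqrt p).$$

Put $A(c)=hp^{-1/2}\mathrm{diag}(I,cI)$. The last display gives $|E_n[\Sigma_1A(1/s_2)\Sigma_0]-\Delta|\to0$, uniformly in the data. Since $\Delta$ is known and $|\Delta|=h$, we get $J_n^\circ\to h^2(1+1/s_2)/4$. Corollary 2.3 gives the Bayes error.

By the same display, the two plug-in matrices are within $o(1)$ of $A(1)$ and $A(s_{-2})$ in Frobenius norm. For a matrix within $o(1)$ of $A(c)$, the score $\frac12x^\top Ax$ is asymptotically normal in each class after centering. Its limiting variance is $h^2(1+c^2s_2)/4$, and the class means differ in the limit by $h^2(1+c)/4$. Its best limiting error is $\Phi(-\sqrt{J(c)}/2)$, where
$$J(c)=\frac{h^2(1+c)^2}{4(1+c^2s_2)} .$$
By the Cauchy–Schwarz inequality, $J(c)<J$ unless $c=1/s_2$. Since $1/s_2<1\le s_{-2}$, both rules are strictly suboptimal. ∎

## References

1. Aitchison, J., Habbema, J. D. F. and Kay, J. W. (1977). A critical comparison of two methods of statistical discrimination. *Appl. Statist.* 26, 15–25.
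2. Aoshima, M. and Yata, K. (2019). High-dimensional quadratic classifiers in non-sparse settings. *Methodol. Comput. Appl. Probab.* 21, 663–682.
3. Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* 49, 1537–1568.
4. Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46, 247–279.
5. Donoho, D. and Jin, J. (2008). Higher criticism thresholding: optimal feature selection when useful features are rare and weak. *Proc. Natl. Acad. Sci. USA* 105, 14790–14795.
6. Efron, B. (2009). Empirical Bayes estimates for large-scale prediction problems. *J. Amer. Statist. Assoc.* 104, 1015–1028.
7. Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. *Ann. Statist.* 41, 2537–2571.
8. Geisser, S. (1964). Posterior odds for multivariate normal classifications. *J. Roy. Statist. Soc. B* 26, 69–76.
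9. Ghurye, S. G. and Olkin, I. (1969). Unbiased estimation of some multivariate probability densities and related functions. *Ann. Math. Statist.* 40, 1261–1271.
10. Greenshtein, E. and Park, J. (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. *J. Mach. Learn. Res.* 10, 1687–1704.
11. Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Sparse classification boundaries. arXiv:0903.4807.
12. Jiang, B., Wang, X. and Leng, C. (2018). A direct approach for sparse quadratic discriminant analysis. *J. Mach. Learn. Res.* 19.
13. Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25, 256–306.
14. Lelarge, M. and Miolane, L. (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.
15. Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 385–403.
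16. Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
17. Strichartz, R. S. (1981). $L^p$ estimates for Radon transforms in Euclidean and non-Euclidean spaces. *Duke Math. J.* 48, 699–727.
18. Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.
19. Wang, W., Wu, J. and Yao, Z. (2021). High dimensional quadratic discriminant analysis: optimality and phase transitions. arXiv:2108.10802.
20. Yang, Q. and Cheng, G. (2018). Quadratic discriminant analysis under moderate dimension. arXiv:1808.10065.
21. Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* 101, 253–268.
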